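\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\Op}{Op}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A commuting family for spectral concentration on quadratic domains and the spectrum for two ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
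Faou and Le H\'enaff showed that the spectral concentration operator of two quadratic domains with invertible quadratic parts commutes with one second-order differential operator. For any two quadratic domains of $\R^d$, we construct $d$ explicit operators of order at most two which commute with each other and with the concentration operator. They are algebraically independent for generic domains. When both domains are ellipsoids, of any shape and orientation, this family diagonalizes the problem. An eigenbasis is built from entire solutions of an ordinary differential equation, indexed by their numbers of zeros, and each eigenvalue is given by a single value of the normalized solution. Within each symmetry class, the eigenvalues decrease strictly along the dominance order of the indices, and no other comparison within a class holds for all values of the semi-axes.
\end{abstract}

\maketitle

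\section{Introduction}

Let $\Omega_S$ and $\Omega_F$ be two bounded domains of $\R^d$. Among the functions whose Fourier transform is supported in $\Omega_F$, which ones keep the largest part of their energy in $\Omega_S$? They are given by the eigenfunctions of the concentration operator
\[
(\Kc f)(x)=\frac1{(2\pi)^d}\int_{\Omega_S}\int_{\Omega_F}e^{i\xi\cdot(x-y)}f(y)\,d\xi\,dy,\qquad x\in\Omega_S,
\]
and the eigenvalues are the fractions of energy that are kept. For large domains these eigenvalues cluster near $0$ and $1$, which makes a direct diagonalization unstable.

For $\Omega_S=(-1,1)$ and $\Omega_F=(-c,c)$, Slepian and Pollak \cite{SP} avoided this difficulty by using the operator $-\partial_x(1-x^2)\partial_x+c^2x^2$, which commutes with $\Kc$. Their solution has three parts. The eigenfunctions solve an ordinary differential equation, the eigenvalues can be read from its solutions, and the eigenvalues decrease with the number of zeros. Slepian \cite{S4} extended this to two balls by separating the angular variables; see \cite{Gr,ZLWZ} for later developments. Commuting operators are also known in other symmetric or bispectral settings \cite{GLP,GVZ}. For general domains, recent work concerns the counting function of the eigenvalues \cite{KL,MRS}.

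Faou and Le H\'enaff \cite[Theorem 1]{FL} went beyond balls. They showed that a second-order operator commutes with $\Kc$ when $\Omega_S=\{p\le0\}$ and $\Omega_F=\{q\le0\}$, where $p,q$ are quadratic polynomials with invertible Hessians. For $d\geq2$, however, one operator does not solve the problem. It leaves a partial differential equation, it may have multiple eigenvalues, and it does not say which eigenfunctions are best concentrated. To our knowledge, none of the three parts of the classical solution was available for a general pair of ellipsoids.

This paper contains the following results.
\begin{itemize}
\item For all real polynomials $p,q$ of degree at most two, we construct $d$ operators of order at most two which commute with $\Kc$ and with each other (Theorem \ref{th:family}). They are algebraically independent under an explicit generic condition. The first one extends the operator of \cite{FL}.
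\item For any two ellipsoids, we obtain an orthogonal eigenbasis of $\Kc$ from one ordinary differential equation (Theorem \ref{th:basis}), and an exact formula for each eigenvalue (Theorem \ref{th:formula}).
\item For any two ellipsoids, the eigenvalues in a symmetry class carry a multi-index $m$. We prove that they decrease strictly when the partial sums $m_1+\dots+m_k$ increase, and that this is the only ordering within a class valid for all semi-axes (Theorem \ref{th:order}).
\end{itemize}

Several ingredients are classical. Our generating symbol is modelled on the integrals attached to confocal quadrics \cite{Mo}. For ellipsoids, our operators are a reduction of Uhlenbeck's integrals of the quantum Neumann system, whose commutativity and separation are in \cite{BT}; we reprove the form that we need. Exponential kernels on spheres are known to be tied to this system, through the integral equations for ellipsoidal wave functions \cite{Ar,Rae} and the discrete Neumann system \cite{MV}. The indexing by zeros is a case of Klein's oscillation theorem \cite{Vo}. We also use Stieltjes' electrostatic relation and the idea behind the Chebyshev--Markov--Stieltjes inequalities \cite[\S6.8 and \S3.41]{Sz}. The main tool for the eigenvalues is a signed quadrature formula (Proposition \ref{pr:quad}).

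\subsection{Notations}
We write $\N=\{0,1,\dots\}$, $D=-i\nabla$, and $B$ for the open unit ball. Let $\Mc_S$ be the multiplication by $\mathbf 1_{\Omega_S}$ and $\Mc_F=\mathbf 1_{\Omega_F}(D)$. Then $\Kc f$ is the restriction of $\Mc_F\Mc_Sf$ to $\Omega_S$. We take this as the definition of $\Kc$ for unbounded domains.

The Weyl quantization of a polynomial $\phi(x,\xi)$ is denoted by $\Op(\phi)$. We use the following standard facts \cite[Chapter 2]{Fo}. Real symbols give formally symmetric operators. The quantization is covariant under affine symplectic maps, in particular under the Fourier transform. If $\phi,\phi'$ have total degree at most two, then
\begin{equation}\label{eq:weyl}
\Op(\phi\phi')=\tfrac12\big(\Op(\phi)\Op(\phi')+\Op(\phi')\Op(\phi)\big)+\text{constant}.
\end{equation}

\section{A commuting family for quadratic domains}

\subsection{The generating symbol}
Let $p,q$ be real polynomials of degree at most two on $\R^d$, and let $\Omega_S=\{p<0\}$ and $\Omega_F=\{q<0\}$. Put
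\[
X=\tfrac12\nabla p(x),\quad \Xi=\tfrac12\nabla q(\xi),\quad \bM=\tfrac12\nabla^2p,\quad \bN=\tfrac12\nabla^2q,\quad \bR=(\bI-z\bN\bM)^{-1},
\]
where $z$ is a parameter. The matrices $\bR\bN$ and $\bM\bR$ are symmetric. We define
\[
p_z=p+z\,X\cdot\bR\bN X,\qquad q_z=q+z\,\Xi\cdot\bM\bR\,\Xi,\qquad \gamma_z=X\cdot\bR\,\Xi,
\]
and
\begin{equation}\label{eq:Phi}
\Phi_z=p_zq_z-z\gamma_z^2,\qquad \det(\bI-z\bN\bM)\,\Phi_z=\sum_{k=0}^{d-1}z^k\phi_k+O(z^d),\qquad \Pc_k=\Op(\phi_k).
\end{equation}
Each $\phi_k$ is real, has degree at most two in $x$ and at most two in $\xi$, and depends polynomially on the coefficients of $p$ and $q$. The first one is $\phi_0=pq$.

We have $\nabla_\xi q_z=2(\bI+z\bN\bM\bR)\Xi=2\bR\,\Xi$ and $\nabla_\xi\gamma_z=\bR\bN X$. Therefore
\[
X\cdot\nabla_\xi\Phi_z=2\gamma_z\,(p_z-zX\cdot\bR\bN X)=2p\,\gamma_z .
\]
Exchanging $(p,x)$ and $(q,\xi)$ replaces $\bR$ by $\bR^T$ and leaves $\Phi_z$ unchanged. This gives the two identities
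\begin{equation}\label{eq:tangent}
\nabla p\cdot\nabla_\xi\Phi_z=4p\,\gamma_z,\qquad \nabla q\cdot\nabla_x\Phi_z=4q\,\gamma_z .
\end{equation}

\begin{lemma}\label{le:cut}
Let $\phi(x,\xi)$ be a polynomial of degree at most two in $\xi$ such that $p$ divides $\nabla p\cdot\nabla_\xi\phi$. Then, for all $f\in C^\infty(\R^d)$,
\[
\Op(\phi)(\mathbf 1_{\{p<0\}}f)=\mathbf 1_{\{p<0\}}\Op(\phi)f\quad\text{in }\mathcal D'(\R^d).
\]
\end{lemma}

\begin{proof}
Write $\phi=\xi\cdot\mathbf A(x)\xi+2v(x)\cdot\xi+\phi(x,0)$ with $\mathbf A$ symmetric. Then $\Op(\phi)=D\cdot\mathbf AD+v\cdot D+D\cdot v+V(x)$ for a polynomial $V$. By assumption, $\mathbf A\nabla p=p\,\alpha$ and $v\cdot\nabla p=p\,\alpha_0$ with $\alpha,\alpha_0$ polynomial.

Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $\vartheta_\varepsilon=(p/\varepsilon)\chi'(p/\varepsilon)$, we get
\[
[\Op(\phi),\chi(p/\varepsilon)]f=-\nabla\cdot(\vartheta_\varepsilon f\alpha)-\vartheta_\varepsilon\,\alpha\cdot\nabla f-2i\vartheta_\varepsilon\alpha_0f .
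\]
As $\varepsilon\to0^+$, we have $\vartheta_\varepsilon\to0$ and $\chi(p/\varepsilon)\to\mathbf 1_{\{p<0\}}$, pointwise and boundedly. The result follows by dominated convergence.
\end{proof}

\begin{proposition}\label{pr:comm}
For all Schwartz functions $f,g$ and $0\le k<d$,
\[
(\Pc_kf,g)_{L^2(\Omega_S)}=(f,\Pc_kg)_{L^2(\Omega_S)}\qquad\text{and}\qquad \Pc_k\Kc f=\Kc\Pc_kf\quad\text{in }\mathcal D'(\Omega_S).
\]
\end{proposition}

\begin{proof}
The first identity in \eqref{eq:tangent} and Lemma \ref{le:cut} give $\Pc_k\Mc_Sf=\Mc_S\Pc_kf$. Pairing with $g$ proves the symmetry.

The Fourier transform conjugates $\Pc_k$ to the Weyl operator, in the variable $\xi$, with symbol $(\xi,\eta)\mapsto\phi_k(-\eta,\xi)$. By the second identity in \eqref{eq:tangent}, Lemma \ref{le:cut} applies to this symbol and to $q$. The Fourier transform of $\Mc_Sf$ is smooth, because $\Mc_Sf$ decays rapidly. Hence
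\[
\Pc_k\Mc_F\Mc_Sf=\Mc_F\Pc_k\Mc_Sf=\Mc_F\Mc_S\Pc_kf ,
\]
and it remains to restrict to the open set $\Omega_S$.
\end{proof}

\subsection{Ellipsoids and confocal coordinates}\label{ss:ell}
Translations in $x$ and $\xi$, and the maps $(x,\xi)\mapsto(\mathbf Lx,\mathbf L^{-T}\xi)$, leave the construction \eqref{eq:Phi} invariant. They act on $\Kc$ and on the $\Pc_k$ by the same unitary conjugation. Multiplying $p$ or $q$ by $c>0$ multiplies $\phi_k$ by $c^{k+1}$. Every pair of ellipsoids can therefore be put in the \emph{normal form}
\begin{equation}\label{eq:normal}
p=|x|^2-1,\qquad q=\sum_{j=1}^r\frac{|\xi_j|^2}{a_j}-1,\qquad 0=a_0<a_1<\dots<a_r .
\end{equation}
Here $x=(x_1,\dots,x_r)$ and $\xi=(\xi_1,\dots,\xi_r)$, with $x_j,\xi_j\in\R^{d_j}$ and $\sum d_j=d$. Thus $\Omega_S=B$, and $\Omega_F$ has semi-axes $\sqrt{a_j}$ with multiplicities $d_j$. Two balls correspond to $r=1$, and a generic pair to $r=d$. With $u_j=|x_j|^2$, we find
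\[
p_z=-1-\sum_j\frac{a_ju_j}{z-a_j},\qquad q_z=-1-\sum_j\frac{|\xi_j|^2}{z-a_j},\qquad \gamma_z=-\sum_j\frac{x_j\cdot\xi_j}{z-a_j}.
\]

Let $\Pi(t)=\prod_{j=1}^r(t-a_j)$, $I_0=(-\infty,0)$, and $I_j=(a_{j-1},a_j)$ for $1\le j\le r$. The confocal coordinates $t_1<\dots<t_r$ are the roots of $z\mapsto p_z$. Thus
\begin{equation}\label{eq:coord}
p_z=-\frac{\prod_i(z-t_i)}{\Pi(z)},\qquad u_j=\frac{\prod_i(a_j-t_i)}{a_j\Pi'(a_j)},\qquad 1-|x|^2=\prod_i\frac{t_i}{a_i}.
\end{equation}
The map $t\mapsto u$ is a diffeomorphism from $(-\infty,a_1)\times I_2\times\dots\times I_r$ onto $(0,\infty)^r$, and $B$ corresponds to $t_1>0$. Moreover, $u$ is an invertible affine function of the elementary symmetric polynomials in $t$.

Let $Y(x)=\prod_jY_j(x_j)$, where $Y_j\ne0$ is a real harmonic polynomial on $\R^{d_j}$, homogeneous of degree $\ell_j$. The functions $Y(x)G(u)$ form the \emph{symmetry class} of $Y$. If $d_j=1$, we take $Y_j=1$ or $Y_j=x_j$. For $r=d$ the classes are therefore the $2^d$ parity classes. We put
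\begin{equation}\label{eq:L}
\beta_j=\ell_j+\frac{d_j}2,\qquad b(t)=\sum_j\frac{\beta_j}{t-a_j},\qquad \Lc=4t\,\Pi(t)\Big(\partial_t^2+\Big(\frac1t+b(t)\Big)\partial_t\Big).
\end{equation}

\begin{proposition}\label{pr:sep}
In the normal form \eqref{eq:normal}, the operators $\Pc_k$ preserve the class of $Y$. As operators on $G$, and modulo constants, they span the same real vector space as $r$ operators $\Hc_0,\dots,\Hc_{r-1}$ which satisfy
\begin{equation}\label{eq:stackel}
\Lc_{t_i}=t_i^r+\sum_{k=0}^{r-1}t_i^k\,\Hc_k,\qquad 1\le i\le r.
\end{equation}
The operators $\Hc_k$ commute with each other.
\end{proposition}

\begin{proof}
Let $\Delta_j$ be the Laplacian in $x_j$, and set $\mathcal E_j=x_j\cdot\nabla_{x_j}+d_j/2$ and $\mathcal A(z)=\sum_j\mathcal E_j/(z-a_j)$. Then $\Op(\gamma_z)=i\mathcal A$. Since $[\Delta_j,u_j]=4\mathcal E_j$, we also have $[\Op(q_z),p_z]=4\partial_z(z\mathcal A)$. By \eqref{eq:weyl},
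\[
\Op(\Phi_z)=p_z\Op(q_z)+2\partial_z(z\mathcal A)+z\mathcal A^2+\text{scalar}.
\]
Let $\theta_j=u_j\partial_{u_j}$ and $\Xc(z)=\sum_j\theta_j/(z-a_j)$. On the class of $Y$, the operator $\mathcal E_j$ acts on $G$ as $2\theta_j+\beta_j$, and $\Delta_j$ acts as $4u_j\partial_{u_j}^2+4\beta_j\partial_{u_j}$. Up to a real scalar function of $z$, the operator $\Op(\Phi_z)$ therefore acts as
\[
\mathcal Q(z)=p_z\Big(\sum_j\frac{\Delta_j}{z-a_j}-1\Big)+4z\Big(\Xc^2+\partial_z\Xc+\Big(\frac1z+b(z)\Big)\Xc\Big).
\]
This is a rational function of $z$ which tends to $1$ at infinity. Its poles are at the $a_j$. The coefficient of $(z-a_j)^{-2}$ is
\[
-a_ju_j\Delta_j+4a_j\theta_j(\theta_j-1+\beta_j)=0 .
\]
So we can write $\Pi(z)\mathcal Q(z)=z^r+\sum_{k<r}z^k\Hc_k$. The function $\det(\bI-z\bN\bM)/\Pi(z)$ does not vanish at $z=0$, and $r\le d$. Comparing Taylor coefficients proves the statement on the spans.

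By \eqref{eq:coord}, $\partial u_j/\partial t_i=u_j/(t_i-a_j)$. Hence $\partial_{t_i}G=(\Xc G)|_{z=t_i}$ and $\partial_{t_i}^2G=(\Xc^2G+\partial_z\Xc\,G)|_{z=t_i}$. Since $p_z$ vanishes at $z=t_i$, we obtain \eqref{eq:stackel}.

Finally, let $A_i=\Lc_{t_i}-t_i^r$. For $i\neq j$, the operator $A_i$ commutes with $t_j$ and with $A_j$. Thus $A_iA_j=\sum_{k,l}t_i^kt_j^l\Hc_k\Hc_l$, and
\[
\sum_{k,l}t_i^kt_j^l\,[\Hc_k,\Hc_l]=0 .
\]
For $i=j$ the same relation holds by antisymmetry. The Vandermonde matrix $(t_i^k)$ is invertible, so $[\Hc_k,\Hc_l]=0$.
\end{proof}

\subsection{General quadrics}

\begin{theorem}\label{th:family}
Let $p,q$ be real polynomials of degree at most two on $\R^d$, and let $\Kc$ be the concentration operator of $\Omega_S=\{p<0\}$ and $\Omega_F=\{q<0\}$. The operators $\Pc_0,\dots,\Pc_{d-1}$ of \eqref{eq:Phi} have order at most two, and the following holds.
\begin{enumerate}
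\item[a)] On Schwartz functions, they are symmetric in $L^2(\Omega_S)$ and commute with $\Kc$, in the sense of Proposition \ref{pr:comm}.
\item[b)] They commute with each other.
\item[c)] They are algebraically independent if $\bM$ and $\bN$ are invertible, $p$ does not vanish at its critical point, and $\bN\bM$ has $d$ distinct complex eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
Point a) is Proposition \ref{pr:comm}.

For b), consider first the normal form with $r=d$, and take $Y=1$. On the orthant $\{x_j>0\}$ every function is a function of $u$. Proposition \ref{pr:sep} gives $[\Pc_k,\Pc_l]=0$ there, and hence everywhere since the coefficients are polynomials. By the reduction to normal form, b) holds whenever both domains are ellipsoids and $\bN\bM$ has simple eigenvalues. These pairs $(p,q)$ form a nonempty open set. As $[\Pc_k,\Pc_l]$ depends polynomially on $(p,q)$, it vanishes identically.

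For c), let $x_0$ be the critical point of $p$. At $x_0$ we have $\Phi_z=p(x_0)q_z$, whose quadratic part in $\xi$ is $p(x_0)\sum_kz^k\,\xi\cdot(\bN\bM)^k\bN\xi$. The principal symbols of the $\Pc_k$ at $x_0$ are therefore invertible triangular combinations of the forms $\xi\cdot(\bN\bM)^k\bN\xi$, $0\le k<d$. The gradients of these forms are linearly independent when $\bN\xi$ is a cyclic vector of $\bN\bM$, and such a $\xi$ exists. So the principal symbols are algebraically independent. A polynomial relation between the $\Pc_k$ would give, through its terms of highest degree, a relation between these symbols.
\end{proof}

\begin{remark}
For centred domains with common axes, $-\Pc_0$ is the operator of \cite{FL}, up to an additive constant. In the normal form with $r=d$, a partial fraction expansion of $\Phi_z$ shows that the family is spanned, modulo constants, by
\[
a_jx_j^2-\partial_j(1-|x|^2)\partial_j-\sum_{i\ne j}\frac{a_j}{a_j-a_i}(x_i\partial_j-x_j\partial_i)^2,\qquad 1\le j\le d.
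\]
These are multiples of Uhlenbeck's operators \cite{BT} on the sphere $S^{d+1}$, acting on functions of the first $d$ coordinates.
\end{remark}

\section{Eigenfunctions for two ellipsoids}

From now on the domains are ellipsoids in the normal form \eqref{eq:normal}, and $Y$ is fixed. The relations \eqref{eq:stackel} lead to the equation
\begin{equation}\label{eq:ode}
\Lc E=hE,\qquad h\text{ a real monic polynomial of degree }r.
\end{equation}
Its finite singular points $a_0,\dots,a_r$ are regular. The exponents at $a_j$ are $0$ and $1-\beta_j<1$, where $\beta_0=1$. So the solutions holomorphic at $a_j$ form a line, and the nonzero ones do not vanish at $a_j$.

Let $\sigma_j=(-1)^{r+1-j}$ be the sign of $t\Pi(t)$ on $I_j$, and let
\[
W(t)=\prod_{j=1}^r|t-a_j|^{\beta_j-1},\qquad \varrho(t)=|t\Pi(t)|\,W(t).
\]
On $I_j$, equation \eqref{eq:ode} reads $4(\varrho E')'=\sigma_jhWE$. The next lemma is Klein's oscillation theorem for this equation. We include a proof because the endpoints are singular.

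\begin{lemma}\label{le:klein}
For each $m\in\N^r$ there is exactly one $h=h_m$ for which \eqref{eq:ode} has a nonzero entire solution with exactly $m_j$ zeros in $I_j$, $1\le j\le r$. This solution $E_m$ is unique up to a factor and can be taken real.
\end{lemma}

\begin{proof}
For $1\le j\le r$, consider in $L^2(I_j,W\,dt)$ the closure of the form
\[
\int_{I_j}\big(4\varrho|f'|^2+\sigma_jh|f|^2W\big)\,dt
\]
defined on polynomials. Near an endpoint $a_i$ we have $W\asymp|t-a_i|^{\beta_i-1}$ and $\varrho\asymp|t-a_i|^{\beta_i}$. The form norm is thus equivalent to that of a Jacobi operator, and the form domain is compactly embedded in $L^2(I_j,W\,dt)$.

Let $f$ be an eigenfunction. Testing against smooth functions equal to $1$ near an endpoint shows that $\varrho f'\to0$ there. This excludes the second Frobenius solution, for which $\varrho f'$ has a nonzero limit. So the eigenfunctions are exactly the solutions of the eigenvalue equation that are holomorphic at both endpoints. By Sturm's oscillation theorem for separated boundary conditions \cite[Chapter 14]{We}, the eigenvalues are simple and the $(n+1)$-th eigenfunction has $n$ zeros in $I_j$.

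Let $\Lambda_j(h)$ be the $(m_j+1)$-th eigenvalue. A solution of \eqref{eq:ode} that is holomorphic near $[0,a_r]$ is entire. So the required solution exists if and only if $\Lambda_j(h)=0$ for all $j$. It is enough to show that $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ is a bijection from the $r$-dimensional affine space of monic polynomials onto $\R^r$.

The map $\Lambda$ is continuous by the min-max principle. If $h\neq\tilde h$, then $h-\tilde h$ has degree less than $r$, so it has no zero in some $I_j$. For this $j$, the min-max principle gives $\Lambda_j(h)\ne\Lambda_j(\tilde h)$. Hence $\Lambda$ is injective.

Next, let $h_n=t^r+g_n$ with $\|g_n\|\to\infty$. After extraction, $g_n/\|g_n\|\to g\neq0$, and on some $I_j$ all the $\sigma_jg_n$ have the same constant sign. If this sign is negative, test functions supported where $g\ne0$ show that $\Lambda_j(h_n)\to-\infty$. Suppose that it is positive and that $\Lambda_j(h_n)$ stays bounded along a subsequence. Then the normalized eigenfunctions $f_n$ are bounded in the form domain, and $\int|g_n||f_n|^2W$ is bounded. A further subsequence converges in $L^2$ to a unit vector $f$ with $\int|g||f|^2W=0$, which is impossible.

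So $\Lambda$ is proper and its image is closed. The image is also open by invariance of domain, hence it is $\R^r$.
\end{proof}

Let $L^2_Y\subset L^2(B)$ be the class of $Y$. The space $L^2(B)$ is the orthogonal sum of these classes when the $Y_j$ run through orthogonal bases of spherical harmonics.

\begin{theorem}\label{th:basis}
For two ellipsoids in normal form, the functions
\[
\psi_{Y,m}(x)=Y(x)\,E_m(t_1)\cdots E_m(t_r),\qquad m\in\N^r,
\]
extend to entire functions of $x$ and form an orthogonal basis of $L^2_Y$. They are joint eigenfunctions of $\Pc_0,\dots,\Pc_{d-1}$, and no two of them have the same joint eigenvalue. They satisfy $\Kc\psi_{Y,m}=\lambda_{Y,m}\psi_{Y,m}$, with
\begin{equation}\label{eq:ratio}
\lambda_{Y,m}=\int_B\psi_{Y,m}^2\Big/\int_{\R^d}\psi_{Y,m}^2 .
\end{equation}
\end{theorem}

\begin{proof}
A symmetric entire function of $t$ is an entire function of the elementary symmetric polynomials, hence of $u$. So $\psi_{Y,m}$ is entire. By \eqref{eq:stackel} and the invertibility of the Vandermonde matrix, $G=\prod_iE_m(t_i)$ satisfies $\Hc_kG=h_{m,k}G$, where $h_{m,k}$ is the coefficient of $t^k$ in $h_m$. The polynomials $h_m$ are distinct, because $h$ determines the entire solution up to a factor. By Propositions \ref{pr:comm} and \ref{pr:sep}, the $\psi_{Y,m}$ are mutually orthogonal joint eigenfunctions of the $\Pc_k$.

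By Bochner's identity \cite[Chapter IV, \S3]{SW}, the Fourier transform preserves the class of $Y$. It acts on $G$ with a kernel proportional to
\[
\prod_j(|x_j||\xi_j|)^{1-\beta_j}J_{\beta_j-1}(|x_j||\xi_j|).
\]
In particular, the transform of a compactly supported function of the class is $Y(\xi)$ times an entire function of the $|\xi_j|^2$. Both masks are invariant under rotations of each block, so $\Kc$ preserves $L^2_Y$.

The operator $\Kc$ is compact and self-adjoint. It is positive definite, since the Fourier transform of a nonzero $f\in L^2(B)$ cannot vanish on $\Omega_F$. An eigenfunction $\psi\in L^2_Y$ with eigenvalue $\lambda$ is the restriction of $\lambda^{-1}\Mc_F\Mc_S\psi$, which has the form $YG(u)$ with $G$ entire. The squared $L^2(\R^d)$ norm of this extension is $\lambda^{-1}\int_B|\psi|^2$.

By Theorem \ref{th:family}, the $\Pc_k$ act on each finite-dimensional eigenspace of $\Kc$ in $L^2_Y$ as commuting symmetric operators. So $L^2_Y$ has an orthogonal basis of joint eigenfunctions $YG$ of $\Kc$ and the $\Pc_k$, with $G$ entire.

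For such a function, $\Psi(t)=G(u(t))$ is entire on $\mathbb C^r$. By \eqref{eq:stackel}, it solves \eqref{eq:ode} in each variable, with the same $h$. Freezing all variables but one gives a nonzero entire solution, which is a multiple of some $E_m$ by Lemma \ref{le:klein}. Since the entire solutions form a line, $\Psi$ is a multiple of $\prod_iE_m(t_i)$. The basis thus consists of multiples of some of the $\psi_{Y,m}$. None is missing, since a missing one would be orthogonal to the whole basis. Formula \eqref{eq:ratio} follows from the norm of the extension.
\end{proof}

\section{Eigenvalues for two ellipsoids}

\subsection{A quadrature formula}
Let $E=E_m$ and $|\beta|=\beta_1+\dots+\beta_r$. On the closed upper half-plane we use principal branches, and we set $s=\sqrt t$ and $w(t)=\prod_{j=1}^r(t-a_j)^{\beta_j-1}$. Thus $|w|=W$ on the real line.

\begin{lemma}\label{le:asym}
The real solution $E$ can be normalized so that, as $|t|\to\infty$ with $\Im t\ge0$,
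\begin{equation}\label{eq:asym}
E(t)=s^{-|\beta|-\frac12}\big(e^s+\zeta e^{-s}+O(|e^s/s|)\big),\qquad \zeta=ie^{i\pi|\beta|}.
\end{equation}
There is a second solution $F$ on the upper half-plane, real on $(a_r,\infty)$, such that
\[
F(t)=s^{-|\beta|-\frac12}e^{-s}\big(1+O(1/s)\big),\qquad t\,\Pi\,w\,(E'F-EF')=1 .
\]
The zeros $\tau$ of $E$ are simple, lie in $I_0\cup\dots\cup I_r$, and satisfy
\begin{equation}\label{eq:equil}
\sum_{\tau'\ne\tau}\frac2{\tau-\tau'}+\frac1\tau+\sum_{j=1}^r\frac{\beta_j}{\tau-a_j}=0 ,
\end{equation}
where $\tau'$ runs over the other zeros.
\end{lemma}

\begin{proof}
The substitution $y(s)=s^{1/2}\prod_j(s^2-a_j)^{\beta_j/2}E(s^2)$ turns \eqref{eq:ode} into $y''=(1+O(s^{-2}))y$, with a coefficient holomorphic at infinity. Such an equation has solutions $e^{\pm s}(1+O(1/s))$ in the sector $0\le\arg s\le\pi/2$, and these expansions can be differentiated \cite[Chapter 7, \S2]{Ol}.

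The decaying solution gives $F$. It is real on $(a_r,\infty)$ because it is determined by its behaviour at $+\infty$. Let $C,C'$ be the coefficients of $E$ on the growing and the decaying solution. Since $E$ is real on the negative axis, $C'=\zeta\overline C$, and so $C\ne0$. Since $E$ is real on the positive axis, $C$ is real. Dividing by $C$ gives \eqref{eq:asym}. The Wronskian expression is constant, and its limit at $+\infty$ is $1$.

The zeros are not singular points, so they are simple. By \eqref{eq:asym}, $E$ has order $1/2$, hence $E(t)=E(0)\prod_\tau(1-t/\tau)$. Evaluating \eqref{eq:ode} at $\tau$ gives \eqref{eq:equil}.

By \eqref{eq:asym} again, $\Re\sqrt{\tau-a_r}\to0$ as $|\tau|\to\infty$. Suppose that some zero lies outside $(-\infty,a_r]$. Then $\Re\sqrt{\tau-a_r}$ has a positive maximum $\delta$, attained at a zero $\tau$. This zero is on the boundary of the convex parabolic region $\{\Re\sqrt{t-a_r}\le\delta\}$. The region contains all the zeros, and it contains $a_0,\dots,a_r$ in its interior. Multiply \eqref{eq:equil} by the outer normal at $\tau$. Every term then has nonnegative real part, and some have positive real part, which is a contradiction.
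\end{proof}

We keep the normalization \eqref{eq:asym} from now on. Choose $y_n\to+\infty$ with $e^{2iy_n}=\zeta$, and put $R_n=y_n^2$. This sequence does not depend on $m$. For a zero $\tau$ of $E$, let
\[
\omega_\tau=\frac{\pi}{|\tau\,\Pi(\tau)|\,E'(\tau)^2}>0 .
\]

\begin{proposition}\label{pr:quad}
There are real numbers $\kappa_0,\dots,\kappa_r$ with
\begin{equation}\label{eq:kappa}
\kappa_0=\frac12,\qquad \kappa_0+\kappa_1=\frac{\pi}{E(0)^2\prod_ja_j^{\beta_j}},
\end{equation}
such that
\begin{equation}\label{eq:quad}
\sum_{j=0}^r\sigma_j\Big(\kappa_j\int_{I_j}PW\,dt-\sum_{\tau\in I_j}\omega_\tau P(\tau)\Big)=0
\end{equation}
for every real entire function $P$ with $P(t)=O(|t|^{r-|\beta|-\frac32}e^{2\Re\sqrt t})$ at infinity. The sum over the zeros in $I_0$ is the limit of the sums over $\tau>-R_n$.
\end{proposition}

\begin{proof}
Let $T=F/E$. By Lemma \ref{le:asym}, $T$ is holomorphic in the open upper half-plane and $T'=-1/(t\Pi wE^2)$. On $I_j$ the phase $w/W$ is constant. So $f=wT/W$ extends meromorphically to a neighbourhood of $I_j$, and $f'=-1/(t\Pi WE^2)$ is real on $I_j$. The function $f(t)-\overline{f(\bar t)}$ is then constant. We can therefore define $\kappa_j$ by
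\[
\Im(wT)=\sigma_j\kappa_jW\quad\text{on }I_j,\text{ away from the zeros of }E.
\]
On $(a_r,\infty)$, the function $wT$ is real.

On $I_0$ we have $w/W=e^{i\pi(|\beta|-r)}=(-1)^{r+1}i\zeta$. Also $T(-R_n)\to1/(2\zeta)$ by Lemma \ref{le:asym}. This gives $\kappa_0=1/2$. Near $t=0$,
\[
f(t)=\frac{(-1)^{r+1}\log t}{E(0)^2\prod_ja_j^{\beta_j}}+\text{a holomorphic function}.
\]
Comparing the imaginary parts on $I_0$ and on $I_1$ gives the second formula in \eqref{eq:kappa}.

We now integrate $PwT$ along the boundary of the upper half-disc of radius $R_n$, with small indentations at the $a_j$ and at the zeros of $E$.

On the large arc, $s$ stays at distance at least $\pi/2$ from the zeros of the periodic function $1+\zeta e^{-2s}$. This function is therefore bounded below there, uniformly in $n$. Hence $T=O(|e^{-2s}|)$ and $PwT=O(R_n^{-3/2})$, so the contribution of the arc tends to $0$.

Near $a_j$ we have $wT=O(|t-a_j|^{\beta_j-1}+|\log|t-a_j||)$, so these indentations contribute nothing in the limit. At a zero $\tau\in I_j$, the residue of $wT$ is $1/(\tau\Pi(\tau)E'(\tau)^2)$. The indentation thus contributes $-i\sigma_j\omega_\tau P(\tau)$. Finally, $PW=O(|t|^{-3/2})$ on $I_0$. Taking imaginary parts and letting $n\to\infty$ gives \eqref{eq:quad}.
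\end{proof}

\subsection{An exact formula}

\begin{theorem}\label{th:formula}
For two ellipsoids in normal form, normalize $E_m$ by $E_m(t)\sim t^{-|\beta|/2-1/4}e^{\sqrt t}$ as $t\to+\infty$. Then
\begin{equation}\label{eq:formula}
\lambda_{Y,m}=\frac1{1+2\kappa_1}=\frac{E_m(0)^2}{2\pi}\prod_{j=1}^ra_j^{\beta_j}.
\end{equation}
\end{theorem}

\begin{proof}
Let $v_j\in\R^r$ have components $\int_{I_j}t^lE^2W\,dt$, $0\le l<r$. The functions $P=t^lE^2$ are admissible in \eqref{eq:quad} and vanish at all the zeros of $E$. Hence $\sum_{j=0}^r\sigma_j\kappa_jv_j=0$. Taking the determinant with $v_2,\dots,v_r$ gives
\[
\kappa_0\det(v_0,v_2,\dots,v_r)=\kappa_1\det(v_1,v_2,\dots,v_r).
\]

After integration over the angles, $Y^2dx$ becomes a constant multiple of $\prod_ju_j^{\beta_j-1}du$. By \eqref{eq:coord}, this is a constant multiple of
\[
\prod_{i<j}(t_j-t_i)\prod_iW(t_i)\,dt .
\]
The ball corresponds to $t_1\in I_1$ and its exterior to $t_1\in I_0$. Expand the Vandermonde determinant. Up to a common positive factor, $\det(v_1,v_2,\dots,v_r)$ is then $\int_B\psi_{Y,m}^2$, and $\det(v_0,v_2,\dots,v_r)$ is $\int_{\R^d\setminus B}\psi_{Y,m}^2$. By \eqref{eq:ratio}, $\lambda_{Y,m}=\kappa_0/(\kappa_0+\kappa_1)$. We conclude with \eqref{eq:kappa}.
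\end{proof}

For $d=1$, formula \eqref{eq:formula} is the classical expression of the eigenvalue through the radial spheroidal function \cite{SP}. In general, it allows us to view any eigenvalue as that of a positive eigenfunction in a higher dimension. This gives the following bounds.

\begin{proposition}\label{pr:bounds}
Let $|m|=\sum_j m_j$ and $\nu=|\beta|+2|m|$. Then
\[
\frac{\cos^2\sqrt{a_r}}{\nu^{2|m|}}\;\le\;\lambda_{Y,m}\,\frac{4^\nu\,\Gamma(\nu+1)^2}{\prod_ja_j^{\beta_j+2m_j}}\;\le\;1 .
\]
The upper bound always holds, and the lower bound holds when $\sqrt{a_r}<\pi/2$.
\end{proposition}

\begin{proof}
Let $S$ be the monic polynomial whose roots are the $|m|$ positive zeros of $E$, and write $E=SE_*$. Then
\[
4t\,\Pi S\Big(E_*''+\Big(\frac1t+b+\frac{2S'}S\Big)E_*'\Big)=(hS-\Lc S)E_* ,
\]
and $hS-\Lc S$ is monic of degree $r+|m|$. This is equation \eqref{eq:ode} for the class $Y=1$ of a new pair of ellipsoids, in dimension $2\nu$. The new Fourier domain is $\mathbf C B_*$, where $B_*$ is the unit ball of $\R^{2\nu}$. The diagonal matrix $\mathbf C$ has the entries $\sqrt{a_j}$ with multiplicity $2\beta_j$, and $\sqrt\tau$ with multiplicity $4$ for each positive zero $\tau$.

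The function $E_*$ is correctly normalized and positive on $[0,\infty)$. By Theorem \ref{th:basis}, it gives an eigenfunction $\psi_*$ of the new problem which is positive on $B_*$. Since $E(0)^2=E_*(0)^2\prod_{\tau>0}\tau^2$, Theorem \ref{th:formula} shows that its eigenvalue is $\lambda_{Y,m}$. Integrating the eigenvalue equation over $B_*$ gives
\[
\lambda_{Y,m}\int_{B_*}\psi_*=\frac{\det\mathbf C}{(2\pi)^{2\nu}}\iiint_{B_*^3}\cos(x\cdot\mathbf C\eta)\cos(y\cdot\mathbf C\eta)\,\psi_*(y)\,dx\,dy\,d\eta .
\]
We have $\|\mathbf C\|=\sqrt{a_r}$ and $|B_*|=\pi^\nu/\Gamma(\nu+1)$. Therefore the quantity
\[
\lambda_{Y,m}\,4^\nu\,\Gamma(\nu+1)^2\Big/\Big(\prod_ja_j^{\beta_j}\prod_{\tau>0}\tau^2\Big)
\]
is at most $1$, and it is at least $\cos^2\sqrt{a_r}$ when $\sqrt{a_r}<\pi/2$. The upper bound follows, since $\tau<a_j$ for $\tau\in I_j$.

For the lower bound, fix $j\ge1$. Multiply \eqref{eq:equil} by $a_j-\tau$ and sum over the zeros $\tau\in I_j$. Each unordered pair of zeros in $I_j$ contributes $-2$. The zeros and the $a_i$, $i\ge1$, lying to the left of $I_j$ contribute positive terms. For a point $y\ge a_j$ we have $(a_j-\tau)/(\tau-y)\ge-1$. Hence
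\[
\sum_{\tau\in I_j}\frac{a_j}\tau\le m_j+m_j(m_j-1)+m_j\big(|\beta|+2|m|-2m_j\big)\le m_j\nu .
\]
The arithmetic--geometric mean inequality gives $\prod_{\tau\in I_j}\tau\ge(a_j/\nu)^{m_j}$, which completes the proof.
\end{proof}

\subsection{Ordering of the eigenvalues}
For $m,m'\in\N^r$, we write $m\preceq m'$ if
\[
m_1+\dots+m_k\le m'_1+\dots+m'_k\qquad\text{for all }1\le k\le r .
\]

\begin{theorem}\label{th:order}
Consider pairs of ellipsoids in normal form, with the multiplicities $d_j$ and the class $Y$ fixed. Let $m\ne m'$.
\begin{enumerate}
\item[a)] If $m\preceq m'$, then $\lambda_{Y,m}>\lambda_{Y,m'}$ for all $0<a_1<\dots<a_r$.
\item[b)] If $m\not\preceq m'$, then $\lambda_{Y,m}<\lambda_{Y,m'}$ for some $0<a_1<\dots<a_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
We can go from $m$ to $m'\succeq m$ inside $\N^r$ by raising one partial sum by $1$ at a time: at each step, raise the last partial sum that is still too small. For a), it is therefore enough to compare $m$ with the index $\tilde m$ given, for some $k$, by
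\[
\tilde m_k=m_k+1,\qquad \tilde m_{k+1}=m_{k+1}-1\ \text{ if }k<r,\qquad \tilde m_j=m_j\ \text{ otherwise}.
\]
A tilde denotes the objects attached to $\tilde m$. Suppose that $\lambda_{Y,\tilde m}\ge\lambda_{Y,m}$. By \eqref{eq:formula}, this means $\tilde\kappa_1\le\kappa_1$. We construct a test function which cannot satisfy both quadrature formulas.

Let $J=\{1\le j\le r:\tilde\kappa_j\le\kappa_j\}$. For $0\le j\le r$, put $\eta_j=-1$ if $j\in J$ and $\eta_j=1$ otherwise. Then $\eta_0=1$ and $\eta_1=-1$. Let $n\ge1$ be the number of sign changes in $(\eta_0,\dots,\eta_r)$. Let $S_j$ and $\tilde S_j$ be the monic polynomials whose roots are the zeros of $E$ and of $\tilde E$ in $I_j$. Define the real entire function
\[
P(t)=\pm\,\tilde E(t)^2\prod_{j\in J}\frac{S_j(t)^2}{\tilde S_j(t)^2}\prod_{\substack{0\le j<r\\ \eta_j=\eta_{j+1}}}(t-a_j).
\]
Since the $\sigma_j$ alternate, the sign can be chosen so that $\sigma_j\eta_jP\ge0$ on every $I_j$, $0\le j\le r$.

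The rational function $P/\tilde E^2$ has degree
\[
r-n+2\sum_{j\in J}(m_j-\tilde m_j).
\]
The sum is at most $0$, unless $k+1\in J$ and $k\notin J$. In that case the sum equals $1$, we have $k\geq2$, and $(\eta_0,\eta_1,\eta_k,\eta_{k+1})=(1,-1,1,-1)$, so that $n\ge3$. The degree is thus always at most $r-1$. By \eqref{eq:asym}, $P$ is admissible in \eqref{eq:quad}, both for $E$ and for $\tilde E$. Subtracting the two formulas gives
\begin{equation}\label{eq:diff}
\sum_{j=0}^r\sigma_j\Big((\tilde\kappa_j-\kappa_j)\int_{I_j}PW\,dt+\sum_{\tau\in I_j}\omega_\tau P(\tau)-\sum_{\tilde\tau\in I_j}\tilde\omega_{\tilde\tau}P(\tilde\tau)\Big)=0 .
\end{equation}

If $j\notin J$, then $\tilde\kappa_j\ge\kappa_j$; this includes $j=0$, by \eqref{eq:kappa}. On $I_j$ we then have $\sigma_jP\ge0$, and $P$ vanishes at every $\tilde\tau$. If $j\in J$, then $\tilde\kappa_j\le\kappa_j$. On $I_j$ we then have $\sigma_jP\le0$, and $P$ vanishes at every $\tau$. All the terms of \eqref{eq:diff} are therefore nonnegative, so they all vanish.

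As $P\not\equiv0$, we get $\tilde\kappa_j=\kappa_j$ for all $j$. In particular $k\in J$. We also get that $P$ vanishes at the $m_k+1$ zeros of $\tilde E$ in $I_k$. But for $k\in J$, the only zeros of $P$ in $I_k$ are the $m_k$ roots of $S_k$. This contradiction proves a).

For b), choose $k$ such that $N=\sum_{j\le k}(m_j-m_j')>0$. For $0<\varepsilon\le1$, take $a_j=\varepsilon j/r$ if $j\le k$ and $a_j=j/r$ if $j>k$. Proposition \ref{pr:bounds} gives $\lambda_{Y,m}/\lambda_{Y,m'}=O(\varepsilon^{2N})$, which is less than $1$ for small $\varepsilon$.
\end{proof}

\begin{remark}
For $r=1$, part a) is the classical ordering by the number of zeros for intervals and balls \cite{SP,S4}. In general it locates the best concentrated functions, however tightly the eigenvalues cluster. The largest eigenvalue of a class is simple and corresponds to $m=0$. If $\lambda_{Y,m}$ is among the $n$ largest eigenvalues of its class, then at most $n$ indices are $\preceq m$, and in particular $\prod_j(m_j+1)\le n$. Moreover, eigenvalues of one class with comparable indices never cross when the two ellipsoids are dilated. This proves, for these pairs of eigenvalues of $\Kc$, the preservation of order that \cite[Assumption 1]{FL} postulates for the varying masks algorithm.
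\end{remark}

\section{Perspectives}

For two ellipsoids, the three parts of the one-dimensional solution now hold in every dimension, with the ordering taken within each symmetry class. We have not proved a general ordering between different classes. When $r=d$, one can merge the parities and the numbers of zeros into a single index $(2m_j+\ell_j)_{j}$. It is natural to ask whether Theorem \ref{th:order} holds for this index. Our proof does not apply, since the two quadrature formulas then have different weights $W$.

For unbounded quadrics, $\Kc$ need not be compact, and Theorem \ref{th:family} only gives identities between operators acting on smooth functions. The choice of self-adjoint extensions of the $\Pc_k$, and the resulting spectral decomposition of $\Kc$, are left open.

\end{document}
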